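# A SHORT PROOF OF THE CONVERGENCE OF CONTRASTIVE DIVERGENCE IN EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

The Contrastive Divergence (CD) algorithm fits a model with an intractable normalizing constant by running a few Markov chain Monte Carlo (MCMC) steps from each data point. Jiang, Wu, Jin and Wong proved that in canonical exponential families, with a fixed number of MCMC steps and a fixed learning rate, the limit points of the time average of the iterates are consistent at rate $n^{-\gamma/3}$ for every $\gamma\in(0,1)$. This paper gives a short, self-contained proof of their theorem that uses only second moments. The population CD update contracts towards the true parameter, the effect of reusing the data is bounded by one weighted integral over the parameter space, and the resulting linear recursion telescopes. No covering argument, concentration inequality, recurrence argument or asymptotic theory of maximum likelihood is needed. Under the same condition on the number of steps and the learning rate, the proof gives the rate $1/\sqrt n$, which cannot be improved.

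## 1. Introduction.

1.1. *Exponential Family and Likelihood Gradient.* Let

$$p_\theta(x)=c(x)e^{\theta^T\phi(x)-\Lambda(\theta)},\qquad x\in\mathcal X,\quad \theta\in\Theta\subseteq\mathbb R^d,$$

be a canonical exponential family. The derivatives of its cumulant generating function $\Lambda$ are

$$\nabla\Lambda(\theta)=\mathbb E_\theta\phi(X),\qquad \nabla^2\Lambda(\theta)=\mathrm{Cov}_\theta\,\phi(X). \tag{1.1}$$

We observe i.i.d. data $X_1,\dots,X_n\sim p_{\theta_\star}$ and wish to estimate $\theta_\star$. The average log-likelihood has gradient $\frac1n\sum_i\phi(X_i)-\nabla\Lambda(\theta)$. When $\nabla\Lambda$ cannot be computed, as in large Boltzmann machines, the Maximum Likelihood Estimate (MLE) cannot be found by exact gradient ascent.

1.2. *Contrastive Divergence.* Hinton [1] proposed to estimate $\nabla\Lambda(\theta)$ from short Markov chains started at the data. Let $k_\theta$ be a transition kernel that leaves $p_\theta$ invariant, and let $k_\theta^m$ be its $m$-step kernel. Fix an integer $m\ge1$, a learning rate $\eta>0$ and a starting point $\theta_0\in\Theta$. Given the data and the history up to $\theta_t$, the CD-$m$ algorithm draws $X^{(m)}_{t+1,i}\sim k^m_{\theta_t}(X_i,\cdot)$ independently for $i=1,\dots,n$, and sets

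$$\theta_{t+1}=\Pi_\Theta\left(\theta_t+\frac{\eta}{n}\sum_{i=1}^n\left[\phi(X_i)-\phi\big(X^{(m)}_{t+1,i}\big)\right]\right). \tag{1.2}$$

Here $\Pi_\Theta$ is the projection onto $\Theta$ in the Euclidean norm $\|\cdot\|$. The same data are used at every iteration.

1.3. *Theoretical Studies on Contrastive Divergence.* MacKay [2] showed by example that CD need not converge to the MLE, and Yuille [3] related it to stochastic approximation. Consistency with bounded $m$ is due to Jiang, Wu, Jin and Wong [4, Theorem 2.1]. They first control the data uniformly in $\theta$ by an $\epsilon$-net and sub-exponential tail bounds. They then establish a Foster–Lyapunov drift criterion around the MLE, use two super-martingales to bound the time spent outside a ball, and optimize the radius of the ball. Jiang, Wu and Wong [5] follow a similar plan for decreasing learning rates.

The closest later work is by Glaser, Huang and Gretton [6], who derive non-asymptotic bounds from recursions centered at the true parameter. For online CD, in which each observation is used once, they obtain the rate $1/\sqrt n$. For offline CD, which includes (1.2), reuse of the data creates an additional correlation term. They control it through tail probabilities and obtain the rate $\sqrt{(\log n)/n}$.

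Several ideas below come from earlier work. The bias estimate in Lemma 3.2 and the constant $a$ in (2.1) are those of [4], and the centering at $\theta_\star$ is as in [6]. Comparing an empirical fluctuation with the distance to the true parameter goes back to Huber [7, Lemma 3], and Lemma 3.3 has the same form as a bound of Kim and Pollard [8, Lemma 4.1]. Controlling a random function by one integral is in the spirit of Garsia, Rodemich and Rumsey [9]. Our contribution is the second-moment integral argument for Lemma 3.3 and its use in a pathwise linear recursion. No result of these papers is invoked in the proof.

1.4. *Organization of Paper.* Section 2 states the assumptions and the theorem. Section 3 splits the CD gradient into its population mean and three errors, bounds each piece, and sums over the iterations. Section 4 gives two examples, the first of which shows that the rate is sharp. Section 5 compares the argument with the earlier ones.

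## 2. Main Result.

We use the assumptions of [4] and keep their labels. Their (A4), a sub-exponential tail condition, is not needed.

**(A1)** $\Theta$ is a compact convex subset of the natural parameter domain, with $\theta_\star$ in its interior.

As in [4], the family is such that (1.1) holds on $\Theta$ with $\nabla^2\Lambda$ continuous and positive definite. Let $\lambda_{\min}$ be the minimum over $\Theta$ of the smallest eigenvalue of $\nabla^2\Lambda$. Let $\lambda_{\max}$ and $\lambda_{\rm sum}$ be the maxima of its largest eigenvalue and of its trace. All three are positive and finite.

The next two assumptions control the bias of a short MCMC run. Write $K_\theta\psi(x)=\int\psi(y)k_\theta(x,dy)$.

**(A2)** There is a constant $L$ such that, for all $\theta\in\Theta$,
$$\left(\mathbb E_\theta\left[\Big(\frac{p_{\theta_\star}(X)}{p_\theta(X)}-1\Big)^2\right]\right)^{1/2}\le L\|\theta-\theta_\star\|.$$

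**(A3)** There is $\alpha\in[0,1)$ such that $\|K_\theta\psi\|_{\mathcal L_2(p_\theta)}\le\alpha\|\psi\|_{\mathcal L_2(p_\theta)}$ for all $\theta\in\Theta$ and all $\psi\in\mathcal L_2(p_\theta)$ with $\mathbb E_\theta\psi(X)=0$.

The last two concern the mean and covariance of $\phi(X^{(m)})$ when $X^{(m)}\sim k_\theta^m(x,\cdot)$. Denote the mean by $f_\theta(x):=K^m_\theta\phi(x)$.

**(A5)** There is $C_{1,m}>0$ such that $\|f_\theta(x)-f_{\theta'}(x)\|\le C_{1,m}\|\theta-\theta'\|$ for all $x\in\mathcal X$ and $\theta,\theta'\in\Theta$.

**(A6)** There is $C_{2,m}>0$ such that $\mathrm{Cov}[\phi(X^{(m)})\mid x,\theta]\preceq C_{2,m}I_d$ for all $x\in\mathcal X$ and $\theta\in\Theta$.

THEOREM 2.1. *Assume (A1), (A2), (A3), (A5) and (A6), and let $m$ and $\eta$ satisfy*

$$a:=\lambda_{\min}-\sqrt{\lambda_{\rm sum}}L\alpha^m-\frac\eta2\left(\lambda_{\max}+\sqrt{\lambda_{\rm sum}}L\alpha^m\right)^2>0. \tag{2.1}$$

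*Then there is a constant $C$, independent of $n$ and $\theta_0$, such that for every $n\ge1$ the iterates (1.2) satisfy*

$$\mathbb E\left[\limsup_{t\to\infty}\frac1t\sum_{s=0}^{t-1}\|\theta_s-\theta_\star\|\right]\le\frac2a\left(\frac{2\sqrt{\lambda_{\rm sum}}+\sqrt{dC_{2,m}}}{\sqrt n}+\frac Cn\right). \tag{2.2}$$

*In particular, for every $\gamma\in(0,1)$ and every $A_m>0$,*

$$\lim_{n\to\infty}\mathbb P\left(\limsup_{t\to\infty}\left\|\frac1t\sum_{s=0}^{t-1}\theta_s-\theta_\star\right\|>A_mn^{-\gamma/3}\right)=0. \tag{2.3}$$

Condition (2.1) is condition (2.5) of [4], and (2.3) is the conclusion of their Theorem 2.1.

## 3. Proof.

Write $r(\theta):=\|\theta-\theta_\star\|$, and let $D$ be the diameter of $\Theta$. We repeatedly use the identity $\mathbb E\|\frac1n\sum_iY_i\|^2=\frac1{n^2}\sum_i\mathbb E\|Y_i\|^2$ for independent centered vectors $Y_i$.

3.1. *Decomposition of the CD Gradient.* The mean of the CD gradient given the data, and its population mean, are

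$$h_n(\theta):=\frac1n\sum_{i=1}^n[\phi(X_i)-f_\theta(X_i)],\qquad h(\theta):=\mathbb Eh_n(\theta).$$

By invariance of $p_{\theta_\star}$ and Jensen's inequality, $f_{\theta_\star}(X_1)$ has the same mean as $\phi(X_1)$, and its covariance has trace at most $\lambda_{\rm sum}$. Hence $h(\theta_\star)=0$, and by (A5) $h$ is well defined on all of $\Theta$. Put

$$F_n(\theta):=h_n(\theta)-h_n(\theta_\star)-h(\theta),\qquad \xi_{t+1}:=\frac1n\sum_{i=1}^n\left[f_{\theta_t}(X_i)-\phi\big(X^{(m)}_{t+1,i}\big)\right].$$

Then (1.2) reads

$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t+\eta h(\theta_t)+\eta\big[h_n(\theta_\star)+\xi_{t+1}+F_n(\theta_t)\big]\Big). \tag{3.1}$$

Lemma 3.1 bounds the first two errors in the bracket.

LEMMA 3.1. *Assume (A1) and (A6). Then*

$$\mathbb E\|h_n(\theta_\star)\|\le2\sqrt{\frac{\lambda_{\rm sum}}n},\qquad \limsup_{t\to\infty}\frac1t\sum_{s=1}^t\|\xi_s\|\le\sqrt{\frac{dC_{2,m}}n}\quad a.s.$$

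PROOF. The vector $h_n(\theta_\star)$ is an average of $n$ i.i.d. centered vectors with second moment at most $4\lambda_{\rm sum}$. This gives the first bound.

Let $\mathcal F_s$ be generated by the data, $\theta_0$ and the first $s$ iterations. Given $\mathcal F_{s-1}$, the summands of $\xi_s$ are independent and centered, so (A6) gives $\mathbb E[\|\xi_s\|^2\mid\mathcal F_{s-1}]\le dC_{2,m}/n$. The martingale differences $Z_s:=\|\xi_s\|-\mathbb E[\|\xi_s\|\mid\mathcal F_{s-1}]$ therefore have bounded variances, and

$$\|\xi_s\|\le Z_s+\sqrt{dC_{2,m}/n}.$$

The martingale $\sum_{s\le t}Z_s/s$ is bounded in $\mathcal L_2$, so it converges a.s. Kronecker's lemma then gives $\frac1t\sum_{s\le t}Z_s\to0$ a.s. (see [10, Chapter 12] for both facts). □

3.2. *Contraction towards the True Parameter.* Lemma 3.2 shows that, without the errors, (3.1) would approach $\theta_\star$ geometrically.

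LEMMA 3.2. *Under the assumptions of Theorem 2.1, for every $\theta\in\Theta$,*

$$\|\theta+\eta h(\theta)-\theta_\star\|\le(1-\eta a)\,r(\theta).$$

PROOF. Let $v=\theta-\theta_\star$ and $\kappa=\sqrt{\lambda_{\rm sum}}L\alpha^m$. Since $K_\theta$ preserves means under $p_\theta$, the function

$$\psi:=f_\theta-\nabla\Lambda(\theta)=K_\theta^m[\phi-\nabla\Lambda(\theta)]$$

is centered under $p_\theta$. Applying (A3) $m$ times to each coordinate gives $\mathbb E_\theta\|\psi(X)\|^2\le\alpha^{2m}\lambda_{\rm sum}$. By Cauchy–Schwarz and (A2), the bias $b:=\mathbb E_{\theta_\star}\psi(X)$ satisfies

$$\|b\|=\left\|\mathbb E_\theta\left[\psi(X)\Big(\frac{p_{\theta_\star}(X)}{p_\theta(X)}-1\Big)\right]\right\|\le\kappa\|v\|.$$

Now $h(\theta)=\nabla\Lambda(\theta_\star)-\nabla\Lambda(\theta)-b=-(Hv+b)$, where the symmetric matrix $H=\int_0^1\nabla^2\Lambda(\theta_\star+sv)\,ds$ has its eigenvalues in $[\lambda_{\min},\lambda_{\max}]$. Thus

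$$\begin{aligned}
\|v+\eta h(\theta)\|^2&=\|v\|^2-2\eta\, v^T(Hv+b)+\eta^2\|Hv+b\|^2\\
&\le\left[1-2\eta(\lambda_{\min}-\kappa)+\eta^2(\lambda_{\max}+\kappa)^2\right]\|v\|^2=(1-2\eta a)\|v\|^2 .
\end{aligned}$$

Taking any $\theta\ne\theta_\star$ shows that $1-2\eta a\ge0$. The lemma follows from $\sqrt{1-2\eta a}\le1-\eta a$. □

3.3. *Reuse of the Data Sample.* Because $\theta_t$ depends on the data, $F_n$ must be bounded at all $\theta$ at once. The contraction can absorb a small multiple of $r(\theta)$, so the following bound suffices.

LEMMA 3.3. *Assume (A1) and (A5), and fix $\epsilon>0$. There are a constant $C$, independent of $n$, and a function $W_n\ge0$ of the data such that $\mathbb EW_n\le C/n$ and*

$$\|F_n(\theta)\|\le\epsilon\,r(\theta)+W_n\qquad\text{for all }\theta\in\Theta.$$

PROOF. $F_n(\theta)$ is the centered average of the i.i.d. vectors $f_{\theta_\star}(X_i)-f_\theta(X_i)$. So $F_n(\theta_\star)=0$, and by (A5), $F_n$ is Lipschitz with constant $M:=2C_{1,m}$ and $\mathbb E\|F_n(\theta)\|^2\le C_{1,m}^2r(\theta)^2/n$. Define

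$$J_n:=\int_\Theta\frac{\|F_n(u)\|^2}{r(u)^{d+1}}\,du.$$

By Tonelli's theorem,

$$\mathbb EJ_n\le\frac{C_{1,m}^2}n\int_\Theta\frac{du}{r(u)^{d-1}}, \tag{3.2}$$

and the last integral is finite because $\Theta$ is a bounded subset of $\mathbb R^d$.

Suppose that $\|F_n(\theta)\|>\epsilon\rho$ at some $\theta\in\Theta$, where $\rho=r(\theta)$. Since $\|F_n(\theta)\|\le M\rho$, we have $\rho>0$ and $\epsilon<M$. Shrink $\Theta$ towards $\theta$ by the factor $\tau=\epsilon\rho/(2MD)<1$. By convexity, the resulting set $(1-\tau)\theta+\tau\Theta$ lies in $\Theta$. Each of its points $u$ is within $\tau D=\epsilon\rho/(2M)$ of $\theta$, so $\|F_n(u)\|\ge\epsilon\rho/2$ and $r(u)\le2\rho$. Integrating over this set alone gives

$$J_n\ge\tau^d\,\mathrm{vol}(\Theta)\,\frac{(\epsilon\rho/2)^2}{(2\rho)^{d+1}}=c_0\rho,\qquad c_0:=\frac{\epsilon^{d+2}\,\mathrm{vol}(\Theta)}{8(4MD)^d}>0.$$

Hence $\|F_n(\theta)\|\le M\rho\le MJ_n/c_0$ at every such $\theta$. Take $W_n:=MJ_n/c_0$ and apply (3.2). □

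3.4. *Proof of the Main Theorem.* It remains to add up the three estimates.

PROOF OF THEOREM 2.1. The projection $\Pi_\Theta$ is nonexpansive and fixes $\theta_\star$. Applying Lemma 3.2, and Lemma 3.3 with $\epsilon=a/2$, to (3.1) gives

$$r(\theta_{s+1})\le\left(1-\frac{\eta a}2\right)r(\theta_s)+\eta\big(\|h_n(\theta_\star)\|+\|\xi_{s+1}\|+W_n\big). \tag{3.3}$$

Sum over $s=0,\dots,t-1$, divide by $\eta t$, and use $r(\theta_0)-r(\theta_t)\le D$:

$$\frac a2\cdot\frac1t\sum_{s=0}^{t-1}r(\theta_s)\le\frac D{\eta t}+\|h_n(\theta_\star)\|+\frac1t\sum_{s=1}^t\|\xi_s\|+W_n .$$

Take the upper limit as $t\to\infty$ and then the expectation. Lemmas 3.1 and 3.3 give (2.2).

Finally, $\|\frac1t\sum_{s<t}\theta_s-\theta_\star\|\le\frac1t\sum_{s<t}r(\theta_s)$. By (2.2) and Markov's inequality, the probability in (2.3) is $\mathcal O(n^{\gamma/3-1/2})$, which tends to zero. □

## 4. Examples.

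4.1. *Univariate Gaussian.* Take $p_\theta=\mathcal N(\theta,1)$, $\Theta=[-1,1]$, $\theta_\star=0$, $\eta=1$ and the exact sampler $k_\theta(x,\cdot)=p_\theta$. The assumptions hold with $L=\sqrt{e-1}$, $\alpha=0$ and $C_{1,m}=C_{2,m}=1$, and we have $a=1/2$.

The update is $\theta_{t+1}=\Pi_\Theta(\bar X+\xi_{t+1})$, where $\bar X$ is the sample mean and the $\xi_t$ are i.i.d. $\mathcal N(0,1/n)$, independent of the data. The time average therefore converges a.s. to $\bar\theta=\mathbb E[\Pi_\Theta(\bar X+\xi_1)\mid\bar X]$. Since $|\Pi_\Theta(y)-y|\le y^2$, we have $|\bar\theta-\bar X|\le\bar X^2+1/n$. Thus $\sqrt n\,\bar\theta$ converges in distribution to $\mathcal N(0,1)$, and the order $1/\sqrt n$ in (2.2) is sharp.

4.2. *Fully-visible Boltzmann Machine.* Let $\mathcal X=\{-1,+1\}^p$, let $\phi$ list the $x_i$ and the products $x_ix_j$ with $i<j$, and let $k_\theta$ be the random-scan Gibbs sampler. Take any $\Theta$ satisfying (A1).

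The other assumptions are checked as in [4, Section 4.2]. The sample space is finite, $p_\theta(x)$ is positive, and both $p_\theta(x)$ and $k_\theta(x,y)$ are smooth in $\theta$. This gives (A2), (A5) and (A6). Each kernel is reversible, irreducible and aperiodic, so (A3) follows from continuity of the eigenvalues and compactness of $\Theta$. For any fixed $m$ and $\eta$ satisfying (2.1), the limit points of the time average are therefore $\sqrt n$-consistent.

## 5. Discussion.

The proof is simpler than the earlier ones in three places.

First, it asks less of the data. The argument in [4] makes the empirical error uniformly of order $n^{-\gamma/2}$. It does so with a net whose size grows polynomially in $n$ and an exponential tail bound at each point of the net. The offline analysis in [6] also goes through tail probabilities. Lemma 3.3 asks only for a fixed *relative* accuracy $\epsilon$. A failure of that accuracy at distance $\rho$ from $\theta_\star$ persists on a set of volume proportional to $\rho^d$, so the variance of a sample mean is enough to control it. This is also why no logarithm appears, and why $C_{1,m}$ enters (2.2) only through the $1/n$ term.

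Second, the recursion (3.3) is linear, holds along every path, and is summed as it stands. In [4], a quadratic drift bound is replaced by a two-valued one, according to whether the iterate lies in a ball. The exponent $1/3$ comes from balancing the radius of that ball against the time spent outside it. Omitting this step removes the recurrence argument and gives the rate $1/\sqrt n$ anticipated in [4, Section 5].

Third, as in [6], distances are measured from $\theta_\star$. The existence, location and convergence rate of the MLE therefore play no role.

The scope remains that of [4]: full-batch CD with a fixed learning rate on a compact parameter set, under condition (2.1). For online and mini-batch variants, and for comparison with the Cramér–Rao bound, see [6].
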